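# Splitting with Subpolynomial Dependence on the Condition Number for Problems with a Separable Term and a Maximum Principle

Claude

*Autonomous unpublished manuscript*

**Abstract**—With the best step size and diagonal preconditioner, Douglas-Rachford splitting needs in the worst case order $\sqrt\kappa$ iterations per digit of accuracy, where $\kappa$ is a condition number. We show that a different splitting method removes almost all of this dependence when $f+g$ is minimized, $g$ is separable, and the proximal operators of $f$ are nonexpansive in a known weighted maximum norm. The function $f$ may be nonquadratic and nonsmooth. If $f$ or $g$ is smooth and strongly convex, the method uses $(\log\kappa)^{O(\log\log\kappa)}$ ordinary proximal evaluations per digit. If neither is, but a primal-dual solution exists within a known distance, it reaches relative residual $\epsilon$ in $(\log\frac1\epsilon)^{O(\log\log\frac1\epsilon)}$ evaluations. Both bounds hold up to a factor that is logarithmic in the dimension and the spread of the weights. On the same class, methods that only form linear combinations of proximal and gradient outputs need order $\sqrt\kappa$ evaluations to reach an accuracy of order $\kappa^{-2}$. The improvement is asymptotic, and its constants are large.

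## I. INTRODUCTION

Obstacle problems, total variation denoising and the duals of network flow problems can all be written as

$$\text{minimize}\quad f(x)+g(x),\qquad g(x)=\sum_{i=1}^n g_i(x_i), \tag{1}$$

with $f$ and $g$ convex. Douglas-Rachford splitting [11], [16], Peaceman-Rachford splitting [17] and the alternating direction method of multipliers (ADMM) [4] solve (1) using only the proximal operators of the two terms.

Giselsson and Boyd [12] showed that if $f$ is smooth and strongly convex with condition number $\kappa$, then Peaceman-Rachford splitting contracts by the factor

$$q(\kappa)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}. \tag{2}$$

They reduce $\kappa$ by a diagonal change of variables, which keeps $g$ separable. The factor (2) is tight [13]. For general sums of two smooth, strongly convex functions in high dimension, no method based on gradient and proximal evaluations improves on the order $\sqrt\kappa$ [23]. Recent work sharpens (2) when both terms are regular [5], or adapts the scaling during the iterations [24], [25].

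The linear equations for which these methods were invented behave much better. If the two operators are commuting positive definite matrices, a cycle of $O(\log\kappa)$ step sizes gains a digit [17], [22]. That analysis rests on a common eigenbasis [3], which is not available in (1).

This paper obtains a nearly logarithmic bound from another property of those equations, the maximum principle. We assume that the proximal operators of $f$ are nonexpansive in a known weighted maximum norm, and we write

$$Q(\kappa):=32\,(\log_2\kappa)^{(9+\log_2\log_2\kappa)/2},\qquad \kappa\ge2. \tag{3}$$

This function grows more slowly than every positive power of $\kappa$.

When $g$ is smooth and strongly convex with condition number $\kappa$, we show that $O(Q(\kappa))$ proximal evaluations gain a digit in the weighted maximum norm, in any dimension (Theorem 1). The same holds, up to logarithmic factors, in the setting of [12], where $f$ is smooth and strongly convex and $g$ may be nonsmooth (Theorem 2). When neither term is regular, but a primal-dual solution exists within a known distance, the cost of a residual $\epsilon$ is subpolynomial in $1/\epsilon$ (Theorem 3). The general bound for Halpern-accelerated splitting is $O(1/\epsilon)$ [15]. We also show that no choice of scalar step sizes, relaxation or momentum gives a bound like that of Theorem 2 (Proposition 6).

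Operators with a maximum principle are classical in semigroup theory [2], [9]. The closest algorithmic work is [10], which analyzes splitting methods for such operators and obtains iteration counts that are linear in a condition number. Fast methods are known for particular $f$. Total variation and other Lovász extensions can be treated through their level sets [6], [1]. Laplacian quadratics with nonnegativity constraints can be minimized in nearly linear time from an explicit description of the graph [7]. For M-matrix quadratics with the same constraints, $\tilde O(n^{1/3})$ linear systems with changing diagonals suffice [21]. We know of no earlier bound that is subpolynomial in $\kappa$, independent of dimension, and valid for the whole class.

The method replaces one problem by two, each with condition number of order $\sqrt\kappa$, and recurses. The first is a proximal point step. The second is related to steepest descent for discrete convex functions, where each step lowers the maximum-norm distance to the solution [14], and to box-constrained Newton steps [8]. The extensions use the proximal method of multipliers [19].

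## II. PRELIMINARIES AND NOTATION

### A. Notation

The Euclidean norm is $\|\cdot\|$, and $\mathbf 1$ is the vector of ones. For a weight $w\in\mathbf R^n$ with positive entries, let

$$\|x\|_w:=\max_i\frac{|x_i|}{w_i},\qquad \omega:=\frac{\|w\|}{\min_i w_i}.$$

Thus $\omega=\sqrt n$ when $w=\mathbf 1$. The componentwise minimum and maximum are $x\wedge y$ and $x\vee y$. Soft thresholding is

$$S_t(v)_i:=\operatorname{sign}(v_i)\max(|v_i|-tw_i,\,0).$$

We write $\Gamma_0(\mathbf R^n)$ for the proper closed convex functions. For an operator $F:\mathbf R^n\rightrightarrows\mathbf R^n$, the resolvent is $R_{\gamma F}:=(I+\gamma F)^{-1}$, and $\operatorname{prox}_{\gamma f}=R_{\gamma\partial f}$. All constants hidden in $O(\cdot)$ are absolute.

### B. Preliminaries

*Definition 1:* An operator $F$ satisfies the *maximum principle* with weight $w$ if, for every $\gamma>0$, the resolvent $R_{\gamma F}$ is single-valued on all of $\mathbf R^n$ and nonexpansive in $\|\cdot\|_w$. A function $f\in\Gamma_0(\mathbf R^n)$ satisfies the maximum principle if $\partial f$ does.

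Such operators are also called m-accretive in $\|\cdot\|_w$. The following characterization is standard.

**Proposition 1:** Let the resolvents of $F$ be single-valued on $\mathbf R^n$. Then $F$ satisfies the maximum principle if and only if, whenever $p\in F(x)$ and $p'\in F(x')$, some index $i$ satisfies

$$|x_i-x_i'|=w_i\|x-x'\|_w,\qquad (x_i-x_i')(p_i-p_i')\ge0 .$$

*Proof.* Nonexpansiveness of all resolvents means that
$$\|x-x'\|_w\le\|x-x'+\gamma(p-p')\|_w$$
for all such pairs and all $\gamma>0$. An index as stated gives this inequality. If there is no such index, every coordinate that attains the norm decreases strictly in magnitude for small $\gamma$, and the inequality fails. $\square$

*Definition 2:* For $0<a\le b$, the class $\mathcal S(a,b)$ consists of the mappings $G(x)=(G_1(x_1),\dots,G_n(x_n))$ with
$$a\le\frac{G_i(s)-G_i(t)}{s-t}\le b\qquad\text{for all } i \text{ and } s\ne t .$$

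**Proposition 2:** Let $F$ satisfy the maximum principle and let $G\in\mathcal S(a,b)$. Then

$$T:=R_{F/b}\circ(I-G/b) \tag{4}$$

is $(1-a/b)$-Lipschitz in $\|\cdot\|_w$, and its fixed point is the unique zero of $F+G$.

*Proof.* The components of $I-G/b$ have slopes in $[0,1-a/b]$, and $R_{F/b}$ is nonexpansive. The fixed points of $T$ are exactly the zeros of $F+G$. $\square$

We denote this zero by $x_G$. The operator $F$ is the same throughout the method.

## III. PROBLEM FORMULATION

We study (1) under the following conditions.

*Assumption 1:*

- (i) The function $f\in\Gamma_0(\mathbf R^n)$ satisfies the maximum principle with a known weight $w$.
- (ii) The function $g\in\Gamma_0(\mathbf R^n)$ is separable.

We count exact evaluations of Euclidean proximal operators with scalar step sizes. Smoothness and strong convexity constants, when assumed, are known to the method. The next proposition collects two known sufficient conditions for (i); see [10], [20], [9].

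**Proposition 3:** A function $f\in\Gamma_0(\mathbf R^n)$ satisfies the maximum principle in each of the following cases.

- (i) It is twice continuously differentiable, and each Hessian $H=\nabla^2f(x)$ satisfies $H_{ii}w_i\ge\sum_{j\ne i}|H_{ij}|w_j$ for all $i$.
- (ii) It is submodular, i.e., $f(x\wedge y)+f(x\vee y)\le f(x)+f(y)$, and there is a constant $c$ with $f(x+t\mathbf 1)=f(x)+ct$ for all $x,t$. Here $w=\mathbf 1$.

*Proof.* (i) Let $d=x-x'$. Then $\nabla f(x)-\nabla f(x')=\bar Hd$, where the averaged Hessian $\bar H$ satisfies the same inequalities. At an index that attains $\|d\|_w$, they give $d_i(\bar Hd)_i\ge0$. Apply Proposition 1.

(ii) The point $x=\operatorname{prox}_{\gamma f}(z)$ is the unique minimizer of $\Phi_z=\gamma f+\frac12\|\cdot\|^2-\langle z,\cdot\rangle$. Let $z\le z'$ and $x'=\operatorname{prox}_{\gamma f}(z')$. Submodularity gives
$$\Phi_z(x\wedge x')+\Phi_{z'}(x\vee x')\le\Phi_z(x)+\Phi_{z'}(x'),$$
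so $x\wedge x'=x$. Hence the proximal operator preserves order. It also commutes with adding $t\mathbf 1$. For arbitrary $z,z'$, apply both facts to $z\le z'+\|z-z'\|_{\mathbf 1}\mathbf 1$, and then exchange $z$ and $z'$. $\square$

*Example 1:* Case (i) contains every quadratic whose Hessian $H$ is a Stieltjes matrix, i.e., positive definite with nonpositive off-diagonal entries. Since $H^{-1}$ is entrywise nonnegative, we can take $w=H^{-1}\mathbf 1$. Then $H_{ii}w_i\ge1$, and therefore $\omega\le\sqrt n\,\lambda_{\max}(H)/\lambda_{\min}(H)$.

*Example 2:* Case (ii) contains the Lovász extensions of submodular set functions. It also contains every proper function
$$f(x)=\sum_{i,j}\phi_{ij}(x_i-x_j),\qquad \phi_{ij}\in\Gamma_0(\mathbf R).$$
This includes total variation, Huber and $p$-Laplacian energies, as well as order and Lipschitz constraints, on any graph.

## IV. RECURSIVE SPLITTING

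We first solve the inclusion

$$0\in F(x)+G(x), \tag{5}$$

where $F$ satisfies the maximum principle and $G\in\mathcal S(a,b)$. This covers (1) when $g$ is $a$-strongly convex and $b$-smooth. The operator $F$ need not be a subdifferential.

Suppose that $\|x-x_G\|_w\le r$, and let $c=\sqrt{ab}$. The first subproblem raises the smallest slope of $G$:

$$G^{\rm hi}(v):=G(v)+\tfrac c4(v-x). \tag{6}$$

Let $\tilde y$ be an accurate approximation of the zero of $F+G^{\rm hi}$. The second subproblem lowers the largest slope. It freezes $G$ at $\tilde y$ and penalizes leaving a box around that point:

$$G^{\rm lo}(v):=G(\tilde y)+a(v-\tilde y)+3c\,S_{r/3}(v-\tilde y). \tag{7}$$

We have $G^{\rm hi}\in\mathcal S(a+\frac c4,\,b+\frac c4)$ and $G^{\rm lo}\in\mathcal S(a,\,a+3c)$. Their condition numbers satisfy

$$\frac{b+c/4}{a+c/4}\le4\sqrt{b/a},\qquad \frac{a+3c}{a}\le4\sqrt{b/a}. \tag{8}$$

The mapping $G^{\rm lo}$ can be a very poor approximation of $G$. The maximum principle, however, only requires the correct sign in one coordinate with the largest error. The purpose of (6) is to make the residual of order $cr$, so that a penalty with slope of order $c$ keeps the next point close to the box.

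**Proposition 4:** Let $F$ satisfy the maximum principle, let $G\in\mathcal S(a,b)$ with $b/a>64$, and let $\|x-x_G\|_w\le r$. Let $y$ be the zero of $F+G^{\rm hi}$, suppose that
$$\|\tilde y-y\|_w\le \frac{r}{4\sqrt{b/a}},$$
and let $z$ be the zero of $F+G^{\rm lo}$. Then

$$\|y-x\|_w\le2r,\qquad \|z-\tilde y\|_w\le\tfrac23r,\qquad \|z-x_G\|_w\le\tfrac{17}{24}r .$$

The proof is given in Appendix I. Both subproblems have the form (5) with the same $F$, so they can be solved recursively.

**Algorithm 1:** $\operatorname{Reduce}(G,a,b,x,r)$

1. If $b/a\le64$, apply the mapping (4) to $x$ nineteen times and return the result.
2. Set $c=\sqrt{ab}$ and $N=\lceil\log_{4/3}(8\sqrt{b/a})\rceil$. Form (6) and set $\tilde y=x$. For $k=0,\dots,N-1$, update
$$\tilde y\leftarrow\operatorname{Reduce}\big(G^{\rm hi},\,a+\tfrac c4,\,b+\tfrac c4,\,\tilde y,\,2r(\tfrac34)^k\big).$$
3. Form (7) and set $\tilde z=\tilde y$. For $k=0,\dots,9$, update
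$$\tilde z\leftarrow\operatorname{Reduce}\big(G^{\rm lo},\,a,\,a+3c,\,\tilde z,\,\tfrac23r(\tfrac34)^k\big).$$
4. Return $\tilde z$.

The main result is proven in Appendix II.

**Theorem 1:** Let $F$ satisfy the maximum principle with a known weight $w$, let $G\in\mathcal S(a,b)$, and let $\kappa\ge\max(2,b/a)$. If $\|x-x_G\|_w\le r$, then Algorithm 1 returns a point $x^+$ with
$$\|x^+-x_G\|_w\le\tfrac34r .$$
It uses at most $Q(\kappa)$ evaluations of resolvents of $F$, at most $2Q(\kappa)$ evaluations of $G$, and $O(nQ(\kappa))$ further operations. The resolvents have at most $\log_2\kappa$ different step sizes, which depend only on $a$ and $b$.

Repeated calls reach the error $\epsilon r$ with $Q(\kappa)\lceil\log_{4/3}(1/\epsilon)\rceil$ resolvent evaluations, whatever the dimension. For a Euclidean statement, suppose that $\|x-x_G\|\le R$ and start with $r=R/\min_iw_i$. Since $\|v\|\le\|w\|\,\|v\|_w$, the Euclidean error is at most $\epsilon R$ after

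$$Q(\kappa)\,\lceil\log_{4/3}(\omega/\epsilon)\rceil \tag{9}$$

resolvent evaluations.

### A. Diagonal scaling

In Algorithm 1, the scaling $w$ enters only through the thresholds in (7). Its role is to make the maximum principle hold, and the proximal operator itself is never rescaled. The rescaled proximal operators used in [12] can nevertheless be recovered.

**Corollary 1:** Let $f$ satisfy Assumption 1(i), and let $D$ be a positive diagonal matrix with condition number at most $\kappa$, where $\kappa\ge2$. Given a point within a known distance $R$ of
$$\operatorname*{argmin}_x\left\{f(x)+\tfrac12(x-v)^TD(x-v)\right\},$$
a point within distance $\epsilon R$, $\epsilon\in(0,1)$, can be computed with the number (9) of Euclidean proximal evaluations of $f$.

*Proof.* Take $F=\partial f$ and $G(x)=D(x-v)$. $\square$

## V. EXTENSIONS

We now allow $g$ to be any separable function in $\Gamma_0(\mathbf R^n)$. A *primal-dual solution* of (1) is a pair $s^\star=(x^\star,u^\star)$ with $-u^\star\in\partial f(x^\star)$ and $u^\star\in\partial g(x^\star)$.

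Given $\bar s=(\bar x,\bar u)$ and $a,\tau>0$, define

$$\begin{aligned}Y(x)&:=\operatorname{prox}_{\tau g}(x+\tau\bar u),\\ U(x)&:=\bar u+(x-Y(x))/\tau,\\ G(x)&:=a(x-\bar x)+U(x).\end{aligned} \tag{10}$$

Then $U(x)\in\partial g(Y(x))$. The components of $Y$ are nondecreasing and 1-Lipschitz, so $G\in\mathcal S(a,a+1/\tau)$. Finding the zero of $\partial f+G$ is one step of the proximal method of multipliers [19]. We use its basic inequality in the norm
$$|(x,u)|^2:=a\|x\|^2+\tau\|u\|^2 .$$

**Proposition 5:** Suppose that Assumption 1 holds and that $s^\star$ is a primal-dual solution. Let $x$ be the zero of $\partial f+G$, with $G$ from (10). Set $p=-G(x)\in\partial f(x)$, $y=Y(x)$, $u=U(x)$ and $s=(x,u)$. Then

$$p+u=-a(x-\bar x),\qquad x-y=\tau(u-\bar u), \tag{11}$$

$$|s-s^\star|^2+|s-\bar s|^2+2\langle p+u^\star,x-x^\star\rangle\le|\bar s-s^\star|^2. \tag{12}$$

*Proof.* The identities (11) restate (10). They give
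$$\begin{aligned}&\langle p+u^\star,x-x^\star\rangle+\langle u-u^\star,y-x^\star\rangle\\&\qquad=-a\langle x-\bar x,x-x^\star\rangle-\tau\langle u-\bar u,u-u^\star\rangle\\&\qquad=\tfrac12\left(|\bar s-s^\star|^2-|s-s^\star|^2-|s-\bar s|^2\right).\end{aligned}$$
The second term on the first line is nonnegative because $\partial g$ is monotone. $\square$

### A. Regularity in the nonseparable term

The next result concerns the setting in which the rate (2) was derived. It is proven in Appendix III.

**Theorem 2:** Suppose that Assumption 1 holds and that $f$ is $\sigma$-strongly convex and $\beta$-smooth in the Euclidean norm. Let $\kappa=\beta/\sigma$, and let $x^\star$ solve (1). For any $x^0$ and $\epsilon\in(0,1)$, a point with $\|x-x^\star\|\le\epsilon\|x^0-x^\star\|$ can be computed from one gradient of $f$ and

$$O\big(Q(\kappa+1)\,\log(2\omega\kappa)\,\log(2\kappa/\epsilon)\big)$$

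proximal evaluations of $f$ and $g$. At most $\log_2(\kappa+1)$ step sizes are used for $f$, and they depend only on $\sigma$ and $\beta$.

*Remark 1:* For quadratic $f$, all matrix factorizations can therefore be computed offline. The same factorizations serve every linear term and every separable $g$.

### B. Loss of smoothness and strong convexity

**Theorem 3:** Suppose that Assumption 1 holds. Let $(\bar x,\bar u)$ and $R$ be given such that some primal-dual solution satisfies
$$\|\bar x-x^\star\|^2+\|\bar u-u^\star\|^2\le R^2 .$$
For any $\epsilon\in(0,1)$, points $\hat x,\hat y$ and subgradients $\hat p\in\partial f(\hat x)$, $\hat u\in\partial g(\hat y)$ with
$$\|\hat x-\hat y\|\le\epsilon R,\qquad\|\hat p+\hat u\|\le\epsilon R$$
can be computed with $O\big(Q(5/\epsilon^2)\log(2\omega/\epsilon)\big)$ proximal evaluations.

*Proof.* Use (10) with $a=\tau=\epsilon/2$, and put $b=a+1/\tau$. Then $1\le b\le 5/(2\epsilon)$ and $b/a\le5/\epsilon^2$. Let $x,p,y,u$ be as in Proposition 5. The inner product in (12) is nonnegative, so $\|x-\bar x\|\le R$ and $\|u-\bar u\|\le R$. By (11), both $\|x-y\|$ and $\|p+u\|$ are at most $\epsilon R/2$.

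By (9), the stated number of evaluations gives a point $\tilde x$ with $\|\tilde x-x\|\le\eta:=\epsilon R/(4b)$. Let $v=\tilde x-G(\tilde x)/b$, and return
$$\hat x=\operatorname{prox}_{f/b}(v),\quad \hat p=b(v-\hat x),\quad \hat y=Y(\tilde x),\quad \hat u=U(\tilde x).$$
These satisfy the subgradient inclusions, and they equal $x,p,y,u$ when $\tilde x=x$. Proximal operators, their complements $I-\operatorname{prox}$, and $I-G/b$ are nonexpansive in the Euclidean norm. Hence $\hat x,\hat y$ are within $\eta$ of $x,y$, and $\hat p,\hat u$ are within $b\eta$ of $p,u$. Each residual is at most $\epsilon R/2+2b\eta=\epsilon R$. $\square$

## VI. ADMM

Let $f$ and $g$ be proper, closed and convex, with $g$ separable, and consider minimizing $f(x)+g(Ax)$. The dual problem is to minimize $d+g^*$, where $d(\mu)=f^*(-A^T\mu)$. The conjugate $g^*$ is separable, and its proximal operator follows from that of $g$ by Moreau's identity. If

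$$x\in\operatorname*{argmin}_{x'}\left\{f(x')+\langle v,Ax'\rangle+\tfrac\gamma2\|Ax'\|^2\right\}, \tag{13}$$

then $\mu=v+\gamma Ax$ satisfies $-A^T\mu\in\partial f(x)$, and hence $-Ax\in\partial d(\mu)$. Thus $\mu=\operatorname{prox}_{\gamma d}(v)$. One proximal evaluation of $d$ is therefore one ADMM $x$-update with a scalar penalty.

**Corollary 2:** Suppose that $d$ is proper and satisfies the maximum principle with a known weight, and that (13) always has a solution. Suppose also that $-A^T\mu^\star\in\partial f(x^\star)$ and $\mu^\star\in\partial g(Ax^\star)$ for some pair with $\|\mu^\star\|^2+\|Ax^\star\|^2\le R^2$, where $R$ is known. Then, for $\epsilon\in(0,1)$, one can compute $x,y,\mu,\nu$ with
$$-A^T\mu\in\partial f(x),\quad \nu\in\partial g(y),\quad \|Ax-y\|\le\epsilon R,\quad\|\mu-\nu\|\le\epsilon R$$
from $O\big(Q(5/\epsilon^2)\log(2\omega/\epsilon)\big)$ solutions of (13) and proximal evaluations of $g$.

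*Proof.* The pair $(\mu^\star,Ax^\star)$ is a primal-dual solution for $d+g^*$. Apply Theorem 3 from the origin. The subgradient of $d$ that it returns is $-Ax$, with $x$ from the last use of (13). $\square$

No rank condition on $A$ is needed. In convex network flow, $f$ is separable and $A$ is a node-arc incidence matrix, which never has full row rank. The function $d$ is then a sum of terms $f_e^*(\mu_j-\mu_i)$, as in Example 2.

## VII. A SEPARATING EXAMPLE

One might suspect that Assumption 1 already makes the usual methods fast when they are tuned well. The following example rules this out.

*Definition 3:* A *span method* starts from the origin. It repeatedly applies $\nabla f$, $\operatorname{prox}_{\gamma f}$ or $\operatorname{prox}_{\gamma g}$ to a linear combination of earlier outputs, and it returns such a combination. The coefficients and step sizes may depend on the problem in any way.

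This includes Douglas-Rachford splitting, Peaceman-Rachford splitting and ADMM applied to (1), with adaptive scalar parameters, momentum, restarts or Anderson acceleration. Algorithm 1 falls outside the definition because it thresholds coordinates in (7).

Fix $\kappa>1$ and an integer $k\ge0$. Let $\sigma=1/(\kappa-1)$, $m=4(k+1)^2$ and $n=m^2$. Divide the coordinates into blocks $\ell=0,\dots,m-1$ of size $m$, and let $P$ replace each coordinate by the mean of its block. Set

$$H=(1+\sigma)I-P,\qquad f(x)=\tfrac12x^THx-\sigma\mathbf 1^Tx .$$

Let $g$ be the indicator function of the constraints that, for each $\ell$, the first $\ell$ coordinates of block $\ell$ vanish. The matrix $H$ is diagonally dominant and has condition number $\kappa$. Assumption 1 holds with $w=\mathbf 1$.

**Proposition 6:** For this problem, no invertible diagonal $D$ gives $DHD$ a condition number below $\kappa$. Every span method that uses at most $k$ evaluations of $\nabla f$ and $\operatorname{prox}_{\gamma f}$ in total returns a point with

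$$\|x-x^\star\|\ge\frac{q(\kappa)^{k+1}}{8\kappa(k+1)^2}\,\|x^\star\| .$$

The proof, in Appendix IV, adapts the classical polynomial argument for Krylov methods.

Take $\kappa\ge4$ and $k+1=\lfloor\sqrt\kappa\rfloor$. Then $n\le16\kappa^2$ and $q(\kappa)^{k+1}\ge1/9$. The identity is an optimal diagonal preconditioner in the sense of [12], and a span method needs at least $\lfloor\sqrt\kappa\rfloor$ evaluations to bring the relative error below $1/(72\kappa^2)$. By Theorem 2, $(\log\kappa)^{O(\log\log\kappa)}$ evaluations of the same operators suffice as $\kappa\to\infty$.

## VIII. CONCLUSIONS

When one term is separable and the other satisfies a maximum principle with a known weight, the number of ordinary proximal evaluations can be made subpolynomial in the condition number. Neither linearity nor commutativity is required.

The result is a complexity bound, and we make no claim about practical speed. The bound (3) falls below $\sqrt\kappa$ only near $\kappa=10^{36}$. The maximum principle is also a real restriction, and it does not hold for general model predictive control problems. We have not determined whether the exponent $\log\log\kappa$ can be replaced by a constant on the whole class.

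## APPENDIX I
## PROOF OF PROPOSITION 4

*Proof.* Let $W=\operatorname{diag}(w)$. Replacing each operator $B$ by $W^{-1}\circ B\circ W$ preserves the classes $\mathcal S(a,b)$ and reduces the claim to $w=\mathbf 1$. We write $\|\cdot\|_\infty$ for the norm, $x^\star=x_G$, and $\delta=r/(4\sqrt{b/a})$. Then
$$\delta\le r/32,\qquad b\delta=cr/4 .$$

Let $v\ne v'$ be zeros of $F+B$ and $F+B'$, where $B$ and $B'$ are separable mappings. Apply Proposition 1 to $-B(v)\in F(v)$ and $-B'(v')\in F(v')$. It gives an index $i$ such that either

$$v_i-v_i'=\|v-v'\|_\infty\quad\text{and}\quad B_i(v_i)\le B_i'(v_i'), \tag{14}$$

or the same holds with all signs reversed. We use this fact three times. Each time, the two alternatives are symmetric and the case $v=v'$ is immediate, so we only treat (14).

*Comparison of $y$ and $x^\star$.* Here $y_i>x_i^\star$ and
$$G_i(y_i)+\tfrac c4(y_i-x_i)\le G_i(x_i^\star).$$
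Since $G_i$ is increasing, $y_i\le x_i$. Therefore

$$\|y-x^\star\|_\infty=y_i-x_i^\star\le x_i-x_i^\star\le r. \tag{15}$$

This gives $\|y-x\|_\infty\le2r$.

*Comparison of $z$ and $y$.* Here $z_i-y_i=\|z-y\|_\infty$ and
$$G_i^{\rm lo}(z_i)\le G_i^{\rm hi}(y_i)\le G_i(\tilde y_i)+b\delta+\tfrac c4\cdot2r=G_i(\tilde y_i)+\tfrac34cr .$$
If $z_i-\tilde y_i>\frac r3+\frac r4$, then (7) gives $G_i^{\rm lo}(z_i)>G_i(\tilde y_i)+\frac34cr$, a contradiction. Hence $\|z-y\|_\infty\le\frac7{12}r+\delta$, and

$$\|z-\tilde y\|_\infty\le\tfrac7{12}r+2\delta\le\tfrac23r. \tag{16}$$

*Comparison of $z$ and $x^\star$.* Here $z_i-x_i^\star=\|z-x^\star\|_\infty>0$ and $G_i^{\rm lo}(z_i)\le G_i(x_i^\star)$. If $\tilde y_i\le x_i^\star$, then (16) gives
$$z_i-x_i^\star\le z_i-\tilde y_i\le\tfrac23r .$$
If $\tilde y_i>x_i^\star$, then $G_i(\tilde y_i)\ge G_i(x_i^\star)+a(\tilde y_i-x_i^\star)$. Inserting this into (7) yields
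$$a(z_i-x_i^\star)+3c\,S_{r/3}(z-\tilde y)_i\le0 .$$
The first term is positive, so the second is negative. This means that $z_i<\tilde y_i-r/3$. By (15),
$$z_i-x_i^\star<r+\delta-\tfrac r3\le\tfrac{17}{24}r .$$
The last claim thus holds in both cases. $\square$

## APPENDIX II
## PROOF OF THEOREM 1

*Proof.* For $j\ge1$, define
$$\kappa_j=16\cdot2^{2^j},\qquad C_j=2^{(j^2+7j+2)/2}.$$
Then $\kappa_1=64$ and $C_1=32$. For $j\ge2$, we have $4\sqrt{\kappa_j}=\kappa_{j-1}$ and $C_j=2^{j+3}C_{j-1}$.

We prove by induction that, if $b/a\le\kappa_j$, the algorithm has the stated accuracy and uses at most $C_j$ resolvent evaluations with at most $2^{j-1}$ step sizes.

If $b/a\le64$, this follows from Proposition 2, because $(63/64)^{19}<3/4$.

Let $64<b/a\le\kappa_j$. By (8), the induction hypothesis applies to both subproblems. By Proposition 4, Step 2 starts within distance $2r$ of $y$. Each call receives a valid error bound and multiplies it by $3/4$. Step 2 therefore ends with
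$$\|\tilde y-y\|_w\le2r(3/4)^N\le\frac{r}{4\sqrt{b/a}} .$$
Proposition 4 now shows that Step 3 starts within distance $\frac23r$ of $z$. It ends with $\|\tilde z-z\|_w\le\frac23r(3/4)^{10}\le r/24$. Hence
$$\|\tilde z-x_G\|_w\le\tfrac1{24}r+\tfrac{17}{24}r=\tfrac34r .$$

Since $\log_{4/3}2\le5/2$ and $8\sqrt{\kappa_j}=2^{5+2^{j-1}}$, the number of recursive calls is
$$N+10\le\tfrac52\left(5+2^{j-1}\right)+11\le2^{j+3}\qquad(j\ge2).$$
This gives the bound $C_j$. The calls use only two pairs of slope bounds, both determined by $a$ and $b$. The number of step sizes therefore at most doubles, which completes the induction.

Choose the smallest $j\ge1$ with $\kappa\le\kappa_j$, and let $t=\log_2\log_2\kappa\ge0$. Then $j\le t+1$. Consequently $2^{j-1}\le\log_2\kappa$ and
$$C_j\le2^{(t^2+9t+10)/2}=Q(\kappa).$$

It remains to count the other work. Every mapping in the recursion is either $G$ or a mapping (7) with a stored constant term, plus affine terms that can be merged into one. Evaluating it takes $O(n)$ operations and at most one evaluation of $G$. One such evaluation is made for each resolvent, and one for each internal node of the recursion tree. There are fewer internal nodes than resolvent evaluations. $\square$

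## APPENDIX III
## PROOF OF THEOREM 2

*Proof.* The pair $s^\star=(x^\star,-\nabla f(x^\star))$ is a primal-dual solution. Use (10) with $a=\sigma$ and $\tau=1/\beta$, so that $G\in\mathcal S(\sigma,\sigma+\beta)$. Suppose that a bound $\rho\ge|\bar s-s^\star|$ is known, and use the notation of Proposition 5.

Strong monotonicity and cocoercivity of $\nabla f$ give
$$2\langle p+u^\star,x-x^\star\rangle\ge\sigma\|x-x^\star\|^2+\tfrac1\beta\|p+u^\star\|^2 .$$
By (11), $u-u^\star=-(p+u^\star)-\sigma(x-\bar x)$. Since $\sigma\le\beta$,
$$\tfrac1{2\beta}\|u-u^\star\|^2\le\tfrac1\beta\|p+u^\star\|^2+|s-\bar s|^2 .$$
The second and third terms on the left of (12) thus sum to at least $\frac12|s-s^\star|^2$. From (12) we obtain
$$|s-s^\star|\le\sqrt{2/3}\,\rho\le0.82\rho,\qquad\|x-\bar x\|\le\rho/\sqrt\sigma .$$

By (9), $O(Q(\kappa+1)\log(2\omega\kappa))$ evaluations give a point $\tilde x$ with
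$$\|\tilde x-x\|\le\frac{0.08\rho}{\sqrt{\sigma+\beta}} .$$
The mapping $U$ is $\beta$-Lipschitz, so $\tilde s=(\tilde x,U(\tilde x))$ satisfies $|\tilde s-s|\le0.08\rho$. We may therefore replace $(\bar s,\rho)$ by $(\tilde s,0.9\rho)$ and repeat.

To initialize, compute $x^1=\operatorname{prox}_{g/\beta}(x^0-\nabla f(x^0)/\beta)$ and $R=\kappa\|x^1-x^0\|$. The mapping $x^0\mapsto x^1$ is $(1-1/\kappa)$-Lipschitz and fixes $x^\star$. Hence
$$\|x^0-x^\star\|\le R\le2\kappa\|x^0-x^\star\| .$$
A valid start is then $\bar s=(x^0,-\nabla f(x^0))$ and $\rho=\sqrt{\sigma+\beta}\,R$.

After $k$ repetitions, the primal error is at most
$$0.9^k\cdot2\kappa\sqrt{1+\kappa}\,\|x^0-x^\star\| .$$
Thus $O(\log(2\kappa/\epsilon))$ repetitions suffice. All of them use the same slope bounds, and hence the same step sizes. $\square$

## APPENDIX IV
## PROOF OF PROPOSITION 6

*Proof.* If $DHD$ has condition number $\kappa'$, then $E\preceq H\preceq\kappa'E$ for a positive multiple $E$ of $D^{-2}$. The permutations that preserve $H$ act transitively on the coordinates. Averaging over them replaces $E$ by a multiple of $I$, so $\kappa'\ge\kappa$.

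Let $V_j$ be the space of vectors for which there are polynomials $\phi,\psi$ of degree at most $j$ with the following property. In block $\ell$, the unconstrained coordinates equal $\phi(\ell/m)$ and the constrained coordinates equal $\psi(\ell/m)$.

We have $\mathbf 1\in V_0$, and $\operatorname{prox}_{\gamma g}$ maps $V_j$ into itself. The matrix $P$ replaces both polynomials by $(1-t)\phi(t)+t\psi(t)$, so $PV_j\subset V_{j+1}$. Both $\nabla f(v)$ and $\operatorname{prox}_{\gamma f}(v)$ are linear combinations of $v$, $Pv$ and $\mathbf 1$. The output $x$ of the method therefore lies in $V_k$. Let $\phi$ be its polynomial on the unconstrained coordinates.

The optimality conditions show that the unconstrained coordinates of $x^\star$ in block $\ell$ equal $\sigma/(\sigma+t)$, where $t=\ell/m$. In particular, $\|x^\star\|\le\sqrt n=m$. Define
$$\pi(t)=1-(1+t/\sigma)\phi(t),\qquad M=\max_{t\in[0,1]}|\pi(t)| .$$
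The polynomial $\pi$ has degree at most $k+1$, and $\pi(-\sigma)=1$.

We use two classical inequalities for polynomials of this degree [18]. Chebyshev's inequality states that $|\pi(-\sigma)|\le M\,T_{k+1}(1+2\sigma)$, where $T_{k+1}$ is the Chebyshev polynomial. Markov's inequality states that $|\pi'|\le2(k+1)^2M$ on $[0,1]$.

With $q=q(\kappa)$, we have
$$T_{k+1}(1+2\sigma)=\tfrac12\left(q^{k+1}+q^{-(k+1)}\right)\le q^{-(k+1)},$$
so $M\ge q^{k+1}$. Every point of $[0,1]$ is within $1/m$ of some $\ell/m$ with $0\le\ell<m$. By Markov's inequality and the choice of $m$, some $t=\ell/m$ satisfies $|\pi(t)|\ge M/2$.

That block contains an unconstrained coordinate, and the error there is
$$\left|\phi(t)-\frac{\sigma}{\sigma+t}\right|=\frac{\sigma\,|\pi(t)|}{\sigma+t}\ge\frac{q^{k+1}}{2\kappa}.$$
Together with $\|x^\star\|\le4(k+1)^2$, this proves the bound. $\square$
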